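# A Short Proof of Asymptotic Efficiency for the Sieve Empirical Likelihood

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Zhang & Gijbels (2003) stated that the sieve empirical likelihood estimator of a regression parameter is asymptotically normal and efficient, with no continuity required of the restriction function. A short and complete proof of a corrected form of this theorem is given. Each local likelihood is enclosed between two explicit expressions whose difference is of fourth order, so the Lagrange equations are never solved. The entropy condition is used once, to replace the parameter set by a finite grid. Bounded and unbounded restriction functions are treated together, on the whole original bandwidth range. The likelihood is expanded under the original assumptions, and two overlooked terms appear. They are negligible in the usual models, but examples show that either one can make the printed statement false.

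*Key words:* asymptotic efficiency, conditional equations, duality gap, Euclidean likelihood, sieve empirical likelihood

## 1. Introduction

Many regression models specify only that a vector of residuals has conditional mean zero. Let $(x_j,y_j)$, $1\le j\le n$, be independent copies of $(X,Y)$, with $X\in\mathbb R^p$, and suppose that

$$E[G(Y,X^\tau\beta_0)\mid X]=0$$

for a known, possibly discontinuous, vector function $G$. Zhang & Gijbels (2003), called ZG below, estimate $\beta_0$ by maximizing a sum of kernel-weighted empirical log-likelihoods, the sieve empirical likelihood (SEL). Their main result, theorem 3, states that

$$n^{1/2}(\hat\beta-\beta_0)\xrightarrow{\mathcal L}\mathcal N(0,V),\tag{1}$$

where $V$ is the efficiency bound of Chamberlain (1987).

Their argument passes through a quadratic approximation, a separate consistency theorem and eight lemmas, most of whose proofs are left to technical reports. It also has a gap. For bandwidth $h$, the averaged criterion is of order $1/(nh^p)$ and is approximated with relative error $o_p(1)$, whereas its increments are needed to within $o_p(1/n)$.

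Our proof rests on three observations.

(*a*) The closed-form Euclidean likelihood weights satisfy the local constraints exactly and are optimal up to a fourth-order term. This term is small enough as soon as $nh^p$ exceeds $n^{1/2}$ by a power of $n$.

(*b*) The lower bound behind (*a*) gives consistency and the preliminary rate $n^{-1/4}$ in a single inequality.

(*c*) The criterion hardly changes when the parameter is rounded to a suitable grid of polynomial size. On this grid, one martingale inequality handles every term that may be discontinuous.

The theorem of ZG is not true exactly as printed, so we say at once what is proved. Three evident misprints are corrected in appendix A. With no further assumption, and without several of those in ZG, we obtain consistency and an expansion of the criterion. We deduce (1) under two additional conditions, and show by counterexamples that neither can be omitted. For constant or nearest neighbour bandwidths, both hold automatically if $G$ is finitely valued or Lipschitz. They also hold for every admissible $G$ if the kernel is uniform, or if $h^p\asymp n^{-\eta}$ with $\eta<1/4$.

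Some related work should be mentioned. Kitamura *et al.* (2004) proved efficiency of a trimmed version of the estimator for smooth $G$, and Otsu (2008) treated quantile regression. Donald *et al.* (2003) and Lavergne & Patilea (2013) reach the same bound with different estimators.

Several ingredients are borrowed. Euclidean likelihood is due to Owen (1991), and its local form was studied by Antoine *et al.* (2007). The closest results to (*a*) that we know are the bounds of Peng & Schick (2013, section 5) and the third-order expansion in arXiv:2612.22418, which start from the exact multiplier equation. Small trial multipliers are used for consistency by Kitamura *et al.* (2004) and Newey & Smith (2004). The grid comes from the double-sample argument of Vapnik & Chervonenkis (1971). Our handling of the weights is in the spirit of Stone (1977) and Robinson (1987), and quadratic forms are treated as martingales as in Hall (1984).

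Section 2 defines the estimator and states (*a*). Section 3 gives the theorems, section 4 the counterexamples, and section 5 verifies the additional conditions. Assumptions and proofs are in the appendices. Throughout, $|\cdot|$ is the Euclidean norm of a vector or matrix, $C$ is a generic constant, and the *design* is $(x_1,\dots,x_n)$. For a sequence $\zeta=(\zeta_j)_{j\le n}$ we write $\langle\zeta\rangle=n^{-1}\sum_j\zeta_j$ and $\|\zeta\|=\langle|\zeta|^2\rangle^{1/2}$. Products of sequences are termwise.

## 2. Sieve empirical likelihood

### 2.1. Definition

Put $t=\beta-\beta_0$, $B=\{|t|\le r_0\}$ and $g_j(t)=G(y_j,x_j^\tau\beta)$. The weights are

$$w_{ij}=\frac{K(|x_j-x_i|/h(x_i))}{\sum_kK(|x_k-x_i|/h(x_i))},\qquad (W\zeta)_i=\sum_jw_{ij}\zeta_j .$$

With $\inf\emptyset=\infty$, and with terms of zero weight omitted from the objective, let

$$\ell_i(t)=\inf\Big\{\sum_jw_{ij}\log\frac{w_{ij}}{q_j}:\ q_j\ge0,\ \sum_jq_j=1,\ \sum_jq_jg_j(t)=0\Big\},\qquad L(t)=\langle\ell(t)\rangle .$$

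Then $-nL$ is the log-likelihood ratio $l_{sr}$ of ZG. The parameter set is a subset of $B$ having $0$ as an inner point. The estimator $\hat t=\hat\beta-\beta_0$ minimizes $L$ over this set, up to $o_p(1/n)$.

### 2.2. Quadratic approximations

Fix $t$ and suppress it from the notation. Define

$$A_i=(Wg)_i,\quad S_i=(W(gg^\tau))_i,\quad \lambda_i=S_i^{-1}A_i,\quad u_{ij}=\lambda_i^\tau g_j,\quad Q_i=A_i^\tau S_i^{-1}A_i .$$

**Lemma 1**

(*i*) *If $1+\lambda^\tau g_j>0$ for all $j$, then $\ell_i\ge\sum_jw_{ij}\log(1+\lambda^\tau g_j)$.*

(*ii*) *If $S_i$ is invertible and $\max_j|u_{ij}|\le1/2$, then*

$$0\le\ell_i-\sum_jw_{ij}\log(1+u_{ij})\le\sum_jw_{ij}u_{ij}^4,\tag{2}$$

$$\Big|\ell_i-\tfrac12Q_i-\tfrac13\sum_jw_{ij}u_{ij}^3\Big|\le2\sum_jw_{ij}u_{ij}^4.\tag{3}$$

No other fact about empirical likelihood will be used.

## 3. Asymptotic properties

Let $m(x,t)$ and $U(x,t)$ be the conditional means of $g_1(t)$ and $g_1(t)g_1(t)^\tau$ given $x_1=x$, and let $D(x)=\partial m(x,0)/\partial t^\tau$. Write $m_j(t)=m(x_j,t)$, $D_j=D(x_j)$, $U_j=U(x_j,0)$ and

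$$V^{-1}=E[D_1^\tau U_1^{-1}D_1].$$

Further, put $c_j=\sum_iw_{ij}$, $\bar S_i=(WU)_i$ and $\bar H_j=U(x_j,t)-U_j$. The *score* and the *drift* are

$$\xi_n=\frac1n\sum_jc_jD_j^\tau U_j^{-1}g_j(0),\qquad b_n(t)=\frac1{2n}\sum_{i,j}w_{ij}^2\operatorname{tr}\big[\bar S_i^{-1}\{\bar H_j-(W\bar H)_i\bar S_i^{-1}U_j\}\big].$$

**Theorem 1**

*Assume the conditions of appendix A. Let the bandwidth, which may depend on the design, satisfy $0<d_0\le h(x)^pn^\eta\le d_1$ on the support of $X$ with probability tending to one, where*

$$0<\eta<\frac12-\frac2{3\alpha_0}.\tag{4}$$

*Then $\hat t=O_p(n^{-1/4})$. Moreover, there are non-random maps $t\mapsto t^*$ of $B$ into itself, with $|t^*-t|\le1/n$, such that for every $R$, uniformly in $|t|\le Rn^{-1/4}$,*

$$L(t)-L(0)=t^\tau\xi_n+\tfrac12t^\tau V^{-1}t+b_n(t^*)+o_p(|t|^2+n^{-1}).\tag{5}$$

The proof in ZG asserts (5) with $c_j=1$ and $b_n=0$. The following conditions justify these two replacements.

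**(W1)** $\|c-1\|=o_p(1)$.

**(W2)** $\sup_{t\in B}|b_n(t)|/(|t|^2+n^{-1})=o_p(1)$.

**Theorem 2**

*Under the conditions of theorem 1 and* (W2), *$\hat\beta-\beta_0=-V\xi_n+o_p(n^{-1/2})$. If* (W1) *holds as well, then $n^{1/2}(\hat\beta-\beta_0)\xrightarrow{\mathcal L}\mathcal N(0,V)$.*

*Remark 1.* The range (4) contains that of ZG. For bounded $G$, the moment exponent $\alpha_0$ is arbitrary and (4) becomes $0<\eta<1/2$. For unbounded $G$, their upper limit is at most $1/2-1/(\alpha_0+1)$, which is strictly below ours. Their pathwise Hölder condition (P9) is not assumed, so $G$ may be both unbounded and discontinuous.

## 4. Examples

In both examples $\beta_0=0$. The function $g_j(t)$ is bounded and Hölder continuous of order $1/2$ on $B$, uniformly in the data. Also $m(x,t)=-xx^\tau t$ and $U(x,0)=I$. The assumptions of theorem 3 of ZG therefore hold, both as printed and as corrected in appendix A. Nevertheless (1) fails.

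*Example 1 (An oscillating bandwidth).* Let $X$ be uniform on $[1,2]$, let $Y$ be an independent random sign, and take $G(Y,\theta)=Y-\theta$ and $K=\frac12I_{[0,1]}$. With $a=n^{-\eta}$, let $h(x)=a$ on the intervals $[8ka,(8k+4)a)$, $k\in\mathbb Z$, and $h(x)=2a$ elsewhere. The kernel is uniform, so $b_n=0$ by proposition 1 below.

Consider $x_j\in(8ka+a,\,8ka+3a/2)$, away from the endpoints $1$ and $2$. By (9) in appendix B, the sites $x_i$ with bandwidth $a$ contribute $1+o_p(1)$ to $c_j$. Those in $[x_j-2a,8ka)$ contribute at least $1/8-o_p(1)$. Such $x_j$ form a proportion $1/16+o_p(1)$ of the sample. Since $\langle(c-1)x^2\rangle=\langle Wx^2-x^2\rangle\to0$,

$$\operatorname{var}(n^{1/2}\xi_n\mid\text{design})=\langle c^2x^2\rangle\ge V^{-1}+2^{-10}-o_p(1).$$

Given the design, Lindeberg's theorem applies to $\xi_n$. The first part of theorem 2 then contradicts (1). So (W1) cannot be omitted.

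*Example 2 (A cusp in the variance).* Fix $1/4<\eta<1/2$ and $p>10\eta/(\eta-1/4)$. Take the Gaussian kernel and the constant bandwidth $h=n^{-\eta/p}$. Let $X$ have density $f\propto\exp(-|x|^2/2)$ on $[1,2]^p$, and let $e$ be an independent vector of $p$ independent random signs. Let $\phi\ge0$ be smooth, non-zero and supported in the interior of the cube. With $v=(1,0,\dots,0)^\tau$ and $Y=(e,X)$, set

$$G(Y,\theta)=e\,\{1+\phi(X)\,|\theta/X^\tau v|^{1/2}\}^{1/2}-X\theta .$$

At $t=sv$, $s>0$, we have $\bar H_j=s^{1/2}\phi(x_j)I+O(s^2)$. Put $N=nh^p$ and $\sigma_i=\sum_jw_{ij}^2$. The weights $w_{ij}^2/\sigma_i$ form the Gaussian smoother $W'$ with bandwidth $h/\sqrt2$, so

$$b_n(sv)=\tfrac12ps^{1/2}\langle\sigma\,(W'\phi-W\phi)\rangle+O_p(s^2/N).$$

By Bernstein's inequality, the kernel averages at the design points are within $O_p(N^{-1/2}\log n)=o_p(h^2)$ of their means. Taylor's formula then gives the usual bias expansion, uniformly in $i$:

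$$(W\phi)_i=\phi(x_i)+\tfrac12h^2\psi(x_i)+o_p(h^2),\qquad \psi=\nabla^2\phi-2x^\tau\nabla\phi .$$

The same holds for $W'$ with $h^2/2$ in place of $h^2$. Also, $\max_iN\sigma_i=O_p(1)$, and $N\sigma_if(x_i)\to\int K(|u|)^2du$ uniformly on the support of $\phi$. Since $\int\psi=2p\int\phi>0$, there is $\kappa>0$ with

$$b_n(sv)=-\{\kappa+o_p(1)\}s^{1/2}h^2/N+O_p(s^2/N).$$

Hölder continuity gives $b_n(t^*)-b_n(t)=o_p(1/n)$. Choose $s=n^{-1/2}h^{-5}$, so that $s^2=o(n^{-1/4}/N)$ by the choice of $p$. For every fixed $R$, (5) yields

$$L(sv)-L(0)=-\{\kappa+o_p(1)\}\,h^{-1/2}\,\frac{n^{-1/4}}N,\qquad \sup_{|t|\le Rn^{-1/2}}|L(t)-L(0)|=O_p\Big(\frac{n^{-1/4}}N\Big).$$

Hence $n^{1/2}|\hat\beta-\beta_0|\to\infty$ in probability. So (W2) cannot be omitted, even for a constant bandwidth.

## 5. Discussions

### 5.1. Bandwidth

The two additional conditions are easy to verify.

**Proposition 1**

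*Assume the conditions of theorem 1.*

(*i*) (W1) *holds if, for every $R$, $h(x')/h(x)\to1$ in probability, uniformly over $|x'-x|\le Rh(x)$ and over $x$ in compact subsets of the interior of the support. This covers constant and nearest neighbour bandwidths.*

(*ii*) *If $K$ is a uniform kernel, then $b_n=0$.*

(*iii*) (W2) *holds if $|U(x,t)-U(x,0)|\le C|t|^\gamma$ with $2\eta<\gamma\le1$. The bound on $U$ always holds with $\gamma=1/2$. It holds with $\gamma=1$ if $G$ takes finitely many values, and with $\gamma=\zeta_1$ under condition* (P9) *of ZG.*

In particular, for the usual bandwidths, (1) holds on the whole range (4) in the symmetric-error, mean and quantile regression examples of ZG.

### 5.2. Conclusions

The efficiency of SEL follows from an explicit duality gap, a finite grid and standard inequalities for sums. No analysis of the exact multiplier, no intermediate least squares estimator and no theory of $U$-processes is needed. Conditions (W1) and (W2) cannot be deleted from theorem 2, although we do not claim that they are necessary in each individual model. The non-parametric results of ZG are not considered here.

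## Appendix A. Technical conditions

The labels are those of ZG. Let $F_j=\sup_{t\in B}|g_j(t)|$. As usual, the estimator and the suprema and covering numbers that occur are taken to be measurable.

**(X0)** $X$ has compact convex support $\Omega$, on which its density $f$ is continuous and positive.

**(K0)** $K\ge0$ is bounded and non-increasing on $[0,\infty)$, and $\int K(|u|)\,du=1$.

**(P1)** $m(X,0)=0$ almost surely.

**(P2)** $EF_1^{\alpha_0}<\infty$ for some $\alpha_0>4$.

**(P3)** $E[|g_1(t)|^4\mid x_1=x]$ is bounded on $\Omega\times B$.

**(P4)** $U(x,t)$ is continuous and $U(x,0)$ is positive definite.

**(P5)** $m(x,t)$ is differentiable in $t$, with derivative bounded on $\Omega\times B$.

**(P6)** Each coordinate of $\{g(t):t\in B\}$ can be covered by $\Lambda(P_n)s^{-w}$ balls of radius $s\le1$ in $L_1(P_n)$. Here $P_n$ is the empirical distribution, $w$ is a constant and $\limsup E\Lambda(P_n)<\infty$.

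**(P7)** $P\{m(X,t)\ne0\}>0$ for $t\in B\setminus\{0\}$.

**(P8)** $E[|g_1(t)-g_1(0)|^2\mid x_1=x]\le C|t|$ on $\Omega\times B$.

As in ZG, $V^{-1}$ is positive definite. The radius $r_0$ is arbitrary, and the parameter set is taken inside $B$, where their regularity conditions apply.

*Remark 2.* Three misprints have been corrected.

1. Theorem 3 of ZG has $h(x)n^\eta$. The theorems and lemmas used to prove it have $h(x)^pn^\eta$.
2. Their (X0) has the vacuous inequality $0<\sup f$. Their section 5.1 uses it as $0<\inf f$.
3. Their (P7) has suprema of $|Eg_1(t)|$, which do not exclude a second solution of the model equation. Infima are needed, and the condition so read implies ours.

The remaining parts of their (K0), (P7) and (P8), their (P9), and differentiability of $m$ in $x$ are not used in theorems 1 and 2.

## Appendix B. Proofs

Put $N=n^{1-\eta}$, $M=n^{1/\alpha_0}$ and $\rho=|t|+n^{-1/2}$. By (4) and $\alpha_0>4$, there is $\epsilon>0$ with

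$$N^{-1}\le n^{-1/2-\epsilon},\qquad M\le n^{1/4-\epsilon},\qquad MN^{-3/2}\le n^{-3/4-\epsilon}.\tag{6}$$

Bounds on random quantities are meant to hold with probability tending to one, simultaneously for all indices and parameter values under discussion. For instance, $F_j\le M$ by (P2). Adapting a notation from random matrix theory, we write $a\prec b$ if $|a|\le(\log n)^Cb$ in this sense. A term that is uniformly $o_p(\rho^2)$ is called *negligible*. By (6), a term is negligible if it is $\prec$ one of

$$n^{-\epsilon}\rho^2,\qquad \rho/N,\qquad M\rho^{1/2}N^{-3/2},\qquad \{\rho/(nN)\}^{1/2}.\tag{7}$$

Besides the classical limit theorems, three general facts are used.

**(F1)** Uniformly over open and closed balls $O\subset\mathbb R^p$, $\#\{j:x_j\in O\}=nP(X\in O)+O_p(n^{1/2})$ (van der Vaart & Wellner, 1996, sections 2.5–2.6).

**(F2)** Let $\chi_j$ be square integrable martingale differences and $v=\sum_j\{\chi_j^2+E(\chi_j^2\mid\text{past})\}$. Then $P(|\sum_j\chi_j|\ge a,\ v\le s)\le2e^{-a^2/(2s)}$ for all $a,s>0$ (Bercu & Touati, 2008, theorem 2.1).

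**(F3)** Let $\chi_j(t)$ be independent centred continuous processes on a ball about $0$, with $\chi_j(0)=0$. Let $\mathcal C(s)$ be the covering number of the ball at radius $s$ for the distance $[\sum_j\{\chi_j(t)-\chi_j(t')\}^2]^{1/2}$. Then $E\sup_t|\sum_j\chi_j(t)|\le CE\int_0^\infty\{\log\mathcal C(s)\}^{1/2}ds$. This is symmetrization followed by Dudley's bound (van der Vaart & Wellner, 1996, lemma 2.3.6 and corollary 2.2.8).

*Proof of lemma 1.* Drop the index $i$. For feasible $q$, Jensen's inequality gives

$$\sum_jw_j\log\frac{q_j(1+\lambda^\tau g_j)}{w_j}\le\log\sum_jq_j(1+\lambda^\tau g_j)=0,$$

which is (i). For (ii), note that $\sum w_ju_j=\sum w_ju_j^2=Q\le1/4$ and $\sum w_j(1-u_j)g_j=0$. Thus $q_j=w_j(1-u_j)/(1-Q)$ is feasible, and

$$\ell-\sum w_j\log(1+u_j)\le\log(1-Q)-\sum w_j\log(1-u_j^2)\le-Q+\sum w_j(u_j^2+u_j^4)=\sum w_ju_j^4 .$$

With (i), this proves (2). Then (3) follows from $|\log(1+u)-u+u^2/2-u^3/3|\le u^4$ for $|u|\le1/2$. ∎

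**Lemma 2**

*We have $w_{ij}\le C/N$ and $c_j\le C$. Consequently $\langle|W\zeta|\rangle\le C\langle|\zeta|\rangle$ and $\|W\zeta\|\le C\|\zeta\|$. For a bounded measurable map $\phi$ from $\Omega$ to a separable Banach space with norm $|\cdot|$,*

$$n^{-1}\sum_{i,j}w_{ij}|\phi(x_j)-\phi(x_i)|=o_p(1).\tag{8}$$

*Proof.* By monotonicity, $K(|\cdot-x|/h)$ is a mixture of indicators of balls, with total mass $K(0)$. So (F1) gives, uniformly in $x$ and $h$,

$$\sum_kK(|x_k-x|/h)=nh^p\int K(|u|)f(x+hu)\,du+O_p(n^{1/2}).\tag{9}$$

The error is $o_p(N)$ and the integral is bounded. For $x\in\Omega$ and small $h$, the integral is also bounded away from zero, because by convexity a ball of small radius $r$ about $x$ meets $\Omega$ in volume at least $r^p/C$. Hence

$$w_{ij}\le CN^{-1}K(|x_j-x_i|/\bar h),\qquad \bar h^p=d_1n^{-\eta}.$$

Summing over $i$ and using (9) gives $c_j\le C$. The two norm bounds follow by Jensen's inequality.

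Now insert the bound on $w_{ij}$ in (8), and set $\phi=0$ outside $\Omega$. The expectation of the resulting sum is at most $C\int K(|u|)\int|\phi(x+\bar hu)-\phi(x)|\,dx\,du$. This tends to zero by continuity of translation in $L_1$ and dominated convergence. ∎

**Lemma 3**

*There are non-random maps $t\mapsto t^*$ from $B$ onto grids $T_n\subset B$ of at most $n^C$ points, with $0^*=0$ and $|t^*-t|\le1/n$, such that $\sum_j|g_j(t)-g_j(t^*)|\prec M$ on $B$.*

*Proof.* Let $d_j(s,t)=|g_j(s)-g_j(t)|$ and $d=\sum_jd_j$. Define $d_j'$ and $d'$ in the same way from an independent second sample. By (P2) and (P6), with probability tending to one all $2n$ envelopes are at most $M$, and $B$ splits into at most $n^C$ cells of $(d+d')$-diameter at most 1. Neither this event nor $d+d'$ changes if the $j$th observations of the two samples are exchanged.

Condition on the $n$ unordered pairs, and choose one point in each cell. For two chosen points, $d-d'=\sum_j(d_j-d_j')$ is a sum with independent random signs, and $\sum_j(d_j-d_j')^2\le2M(d+d')$. By (F2), the event $d>3d'$, that is $d-d'>(d+d')/2$, has probability at most $2\exp\{-(d+d')/(32M)\}$. A union bound over the pairs with $d+d'>M\log^2n$ gives $d\le3d'+M\log^2n$ at all chosen pairs. Therefore

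$$d\le3d'+M\log^2n+8\quad\text{on }B\times B .$$

By Fubini's theorem, we can fix the second sample so that this still holds with probability tending to one, and so that $B$ splits into at most $n^C$ cells of $d'$-diameter at most 1. Refine these cells to Euclidean diameter at most $1/n$, making $\{0\}$ a cell. Let $t^*$ be a fixed point of the cell containing $t$. ∎

*Proof of theorem 1.* Apply (F2) with $a^2=s\log^2n$ and $s=kn^{-4}$, $k=1,\dots,n^C$. A union bound shows that

$$\Big|\sum_j\chi_j\Big|^2\prec v+n^{-4}\tag{10}$$

for any polynomial number of martingales whose $v$ are polynomially bounded. We use this coordinatewise, given the design. The polynomial bound always follows from $F_j\le M$. The term $n^{-4}$ is absorbed in every application and will be omitted.

A bar denotes expectation given the design. If $\zeta_j$ is a function of $y_j$, the design and $t\in T_n$, put $\tilde\zeta=\zeta-\bar\zeta$ and $\zeta^\sharp=|\zeta|^2+\overline{|\zeta|^2}$. Then (10) and lemma 2 give

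$$|(W\tilde\zeta)_i|^2\prec\frac{(W\zeta^\sharp)_i}N,\qquad \|W\tilde\zeta\|^2\prec\frac{\langle\zeta^\sharp\rangle}N,\qquad |\langle\tilde\zeta\rangle|^2\prec\frac{\langle\zeta^\sharp\rangle}n.\tag{11}$$

*Step 1: local moments.* We claim that, uniformly on $B$,

$$S_i(t)-\bar S_i(t)=o_p(1),\qquad A_i(t)-(Wm(t))_i\prec N^{-1/2}.\tag{12}$$

On $T_n$, (11) with $\zeta=g(t)g(t)^\tau$ and (P3) give

$$|S_i(t)-\bar S_i(t)|^2\prec\{M^2\operatorname{tr}S_i(t)+1\}/N.$$

Since $\bar S_i(t)$ is bounded and $M^2/N\le n^{-\epsilon}$, the first claim follows there, and $|S_i(t)|\le C$. The second then follows from (11) with $\zeta=g(t)$.

By lemmas 2 and 3, passing from $t^*$ to $t$ changes $S_i$ by $\prec M^2/N$ and $A_i$ by $\prec M/N\le N^{-1/2}$. By (P4) and (P5), their conditional means change by $o(1)$ and $O(1/n)$. This proves (12).

Fix $R$ and let $B_n=\{|t|\le Rn^{-1/4}\}$. On $B_n$, (12) and (P4) give $|S_i(t)^{-1}|\le C$, and hence

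$$\lambda_i(t)\prec N^{-1/2}+|t|,\qquad u_{ij}(t)\prec n^{-\epsilon},\qquad \frac1n\sum_{i,j}w_{ij}u_{ij}(t)^4\le C\langle F^4\rangle\max_i|\lambda_i(t)|^4\prec n^{-2\epsilon}\rho^2.\tag{13}$$

So lemma 1(ii) applies on $B_n$, and its averaged error is negligible. In particular, (2) gives $L(0)\le2\langle Q(0)\rangle\prec1/N$.

*Step 2: consistency.* For $0\le r\le r_0$ and unit vectors $v$, let $\phi(x)(r,v)=m(x,rv)/r$, with the value $D(x)v$ at $r=0$. By (P1) and (P5), $\phi$ is a bounded map into the continuous functions of $(r,v)$. By (8) and the uniform law of large numbers, $\langle|W\phi(r,v)|\rangle\to E|\phi(X)(r,v)|$ uniformly, in probability. The limit is continuous on a compact set. It is positive by (P7) and the definiteness of $V^{-1}$. Hence $\langle|Wm(t)|\rangle\ge\kappa|t|$ on $B$ for some $\kappa>0$.

Use lemma 1(i) with $\lambda=n^{-1/4}A_i(t)/|A_i(t)|$, or $\lambda=0$ if $A_i(t)=0$. Here $|\lambda^\tau g_j(t)|\le1/2$, and $\log(1+u)\ge u-u^2$ for $|u|\le1/2$. With (12), this gives

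$$L(t)\ge n^{-1/4}\langle|A(t)|\rangle-Cn^{-1/2}\ge\kappa n^{-1/4}|t|-Cn^{-1/2}\quad\text{on }B.$$

As $L(\hat t)\le L(0)+o_p(1/n)=o_p(n^{-1/2})$, we obtain $\hat t=O_p(n^{-1/4})$.

*Step 3: passage to the grid.* Let $t\in B_n$. Bound $\ell_i(t)$ from above by (2), and bound $\ell_i(t^*)$ from below by lemma 1(i) with the same multiplier $\lambda_i(t)$. Up to a negligible term,

$$L(t)-L(t^*)\le C\max_i|\lambda_i(t)|\,\langle|g(t)-g(t^*)|\rangle\prec n^{-1/4}M/n\le n^{-\epsilon}\rho^2 .$$

The same holds with $t$ and $t^*$ exchanged. Since $c_j\le C$, we have $\xi_n=O_p(n^{-1/2})$, so the linear and quadratic terms of (5) also change negligibly. As $R$ is arbitrary, it suffices to prove (5), with $b_n(t)$ in place of $b_n(t^*)$, for $t\in T_n\cap B_n$.

*Step 4: increments.* From now on, $g,A,S,\lambda,u,Q$ without an argument are evaluated at $0$. Put

$$\Delta=g(t)-g,\qquad H=g(t)g(t)^\tau-gg^\tau.$$

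Then $\bar\Delta=m(t)$. By (P8) and the Cauchy–Schwarz inequality, $|\bar H_j|\le C|t|^{1/2}$.

The last part of (11) with $\zeta=|\Delta|^2$, together with (P2) and (P8), gives $\langle\Delta^\sharp\rangle\prec\rho$. Next,

$$|H|^2\le4M^2|\Delta|^2+16F^4I(F>M),\qquad EF^4I(F>M)\le CM^4/n\le CM^2n^{-1/2},$$

so that $\langle H^\sharp\rangle\prec M^2\rho$. The middle part of (11) now yields

$$\|W\tilde\Delta\|^2\prec\rho/N,\qquad \|W\tilde H\|^2\prec M^2\rho/N,\qquad \|S-\bar S\|^2\prec1/N.\tag{14}$$

In particular, $\|W\Delta\|\prec\rho$ and $\|WH\|\prec\rho^{1/2}$.

Let $\omega_i=\sup_{t\in B_n\setminus\{0\}}|(Wm(t))_i-D_it|/|t|$. These numbers are bounded. By (P5), $\sup_{B_n\setminus\{0\}}|m(x,t)-D(x)t|/|t|\to0$ boundedly for almost every $x$. Lemma 2, with $\phi=D$, therefore gives $\|\omega\|=o_p(1)$. Define

$$z=S(t)\{\lambda(t)-\lambda\}=A(t)-S(t)\lambda=W\Delta-(WH)\lambda .$$

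By (14) and $\lambda_i\prec N^{-1/2}$,

$$\|z-Dt\|\le|t|\,\|\omega\|+\|W\tilde\Delta\|+\|WH\|\max_i|\lambda_i|=o_p(\rho).\tag{15}$$

Since $u_{ij}(t)-u_{ij}=\{\lambda_i(t)-\lambda_i\}^\tau g_j(t)+\lambda_i^\tau\Delta_j$,

$$\frac1n\sum_{i,j}w_{ij}\{u_{ij}(t)-u_{ij}\}^2\le2\langle z^\tau S(t)^{-1}z\rangle+C\max_i|\lambda_i|^2\|\Delta\|^2\prec\rho^2 .$$

Combine this with (13), the inequality $|a^3-b^3|\le\frac32|a-b|(a^2+b^2)$ and the Cauchy–Schwarz inequality. The averaged cubic terms in (3) at $t$ and at $0$ then differ by $\prec n^{-\epsilon}\rho^2$. For the quadratic terms, expanding $z^\tau S(t)^{-1}z$ gives the identity

$$Q(t)-Q=z^\tau S(t)^{-1}z+2\lambda^\tau W\Delta-\lambda^\tau(WH)\lambda .$$

By (12), (P4) and (8), $\|S(t)-U\|=o_p(1)$. So (15) and the law of large numbers give $\langle z^\tau S(t)^{-1}z\rangle=t^\tau V^{-1}t+o_p(\rho^2)$.

In the other two terms, replace $H$ by $\bar H$, and then $\lambda$ by $\mu=\bar S^{-1}A$. We have $\lambda_i,\mu_i\prec N^{-1/2}$, and $\|\lambda-\mu\|\prec1/N$ by (14). On average, the first replacement costs $\prec M\rho^{1/2}N^{-3/2}$ and the second costs $\prec\rho/N+\rho^{1/2}N^{-3/2}$. Both are negligible by (7). Thus

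$$L(t)-L(0)=\tfrac12t^\tau V^{-1}t+\big\langle\mu^\tau\{W\tilde\Delta-\tfrac12(W\bar H)\mu\}\big\rangle+\langle\mu^\tau Wm(t)\rangle+o_p(\rho^2).\tag{16}$$

*Step 5: the drift.* The second term on the right of (16) equals

$$\frac1n\sum_{i,j,k}w_{ij}w_{ik}\,g_j^\tau\psi_{ik},\qquad \psi_{ik}=\bar S_i^{-1}\{\tilde\Delta_k-\tfrac12(W\bar H)_i\bar S_i^{-1}g_k\}.$$

Given the design, $\psi_{ik}$ is a centred function of $y_k$. It is bounded by $\Psi_k=C(|\tilde\Delta_k|+\rho^{1/2}|g_k|)$, and $\langle\Psi^\sharp\rangle\prec\rho$.

The terms with $j<k$ form a martingale in $k$, with increments $n^{-1}\sum_iw_{ik}a_{ik}^\tau\psi_{ik}$. Here $a_{ik}=\sum_{j<k}w_{ij}g_j$ is predictable, and $a_{ik}\prec N^{-1/2}$ by (11) with $\zeta_j=g_jI(j<k)$. Since $c_k\le C$, we get $v\prec\rho/(nN)$. So these terms are negligible by (10) and (7). Reversing the order of the observations deals with $j>k$.

The terms with $j=k$ equal $\langle\zeta\rangle$, where $\zeta_k=\sum_iw_{ik}^2g_k^\tau\psi_{ik}$ and $|\zeta_k|\le C|g_k|\Psi_k/N$. By (11) and the fourth moments, $\langle\tilde\zeta\rangle\prec n^{-1/2}/N\le\rho/N$. Finally,

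$$2g_k^\tau\bar S_i^{-1}\Delta_k=\operatorname{tr}\{\bar S_i^{-1}(H_k-\Delta_k\Delta_k^\tau)\},$$

so (P8) gives $|\langle\bar\zeta\rangle-b_n(t)|\le C\rho/N$. The second term in (16) is therefore $b_n(t)+o_p(\rho^2)$.

*Step 6: the score.* The third term in (16) equals $t^\tau\xi_n+\langle g^\tau r(t)\rangle$, where

$$r_j(t)=\sum_iw_{ij}\{\bar S_i^{-1}(Wm(t))_i-U_j^{-1}D_jt\}.$$

The $r_j$ depend only on the design and are $C$-Lipschitz in $t$. On $B_n$ they satisfy $|r_j(t)|\le\nu_j|t|$, with

$$\nu_j=C\sum_iw_{ij}\{\omega_i+|\bar S_i-U_i|+|U_i^{-1}D_i-U_j^{-1}D_j|\}.$$

The $\nu_j$ are bounded, and $\langle\nu\rangle=o_p(1)$ by (8) and step 4. Hence $\|\nu\|=o_p(1)$.

Given the design, apply (F3) to $n^{-1/2}g_j^\tau r_j(t)$ on $B_n\cap\{|t|\le\delta\}$. We have $\log\mathcal C(s)\le p\log(1+C\delta\|g\|/s)\le C\delta\|g\|/s$, and $\mathcal C(s)=1$ for $s>\delta\|\nu g\|$. The entropy integral is thus at most $C\delta(\|g\|\,\|\nu g\|)^{1/2}$, whose conditional mean is at most $C\delta\|\nu\|^{1/2}$. Summing over the shells with outer radii $\delta=2^kn^{-1/2}$, on which $\rho\ge\delta/2$, gives

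$$E\Big[\sup_{B_n}\frac{|\langle g^\tau r(t)\rangle|}{\rho^2}\ \Big|\ \text{design}\Big]\le C\|\nu\|^{1/2}\sum_{k\ge0}2^{-k}=o_p(1).$$

So $\langle g^\tau r(t)\rangle$ is negligible, and (5) follows. ∎

*Proof of theorem 2.* We complete the square, as in Pollard (1984, chapter VII). Let $t_n=-V\xi_n=O_p(n^{-1/2})$, which lies in the parameter set with probability tending to one. Theorem 1, (W2) and $L(\hat t)\le L(t_n)+o_p(1/n)$ give

$$\tfrac12(\hat t-t_n)^\tau V^{-1}(\hat t-t_n)\le o_p(|\hat t-t_n|^2+n^{-1}).$$

Hence $\hat t=t_n+o_p(n^{-1/2})$. Replacing $c_j$ by 1 changes $n^{1/2}\xi_n$ by a term with conditional mean zero and conditional variance at most $C\|c-1\|^2$. Under (W1), this term is $o_p(1)$. The vectors $D_j^\tau U_j^{-1}g_j$ are i.i.d. with mean zero and covariance $V^{-1}$, so the central limit theorem gives (1). ∎

*Proof of proposition 1.* (i) Fix $R$ and $0<\kappa<1$, and let $x_j$ range over a compact subset of the interior of $\Omega$. If $|x_i-x_j|\le Rh(x_j)$, then by (9) the denominator of $w_{ij}$ is $nh(x_j)^pf(x_j)\{1+o_p(1)\}$. Its numerator is at least $K(|x_i-x_j|/\{\kappa h(x_j)\})$. Applying (9) to $KI_{[0,R]}$ gives

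$$c_j\ge\kappa^p\int_{|u|\le R}K(|u|)\,du-o_p(1).$$

Since $R$, $\kappa$ and the compact set are arbitrary, $\langle(1-c)_+\rangle=o_p(1)$. Together with $\langle c\rangle=1$ and $c_j\le C$, this is (W1).

If $h(x)$ is the distance to the $\lfloor N\rfloor$th nearest design point, (F1) shows that the ball of radius $h(x)$ about $x$ has probability $n^{-\eta}\{1+o_p(1)\}$, uniformly in $x$. So $h(x)^p\asymp n^{-\eta}$ on $\Omega$, and $n^\eta h(x)^pf(x)$ converges to a constant uniformly on interior compact sets. The hypothesis of (i) follows.

(ii) For a uniform kernel, $w_{ij}^2=w_{ii}w_{ij}$. Since $(WU)_i=\bar S_i$, the sum over $j$ in $b_n$ vanishes for each $i$.

(iii) By lemma 2,

$$|b_n(t)|\le C|t|^\gamma/N\le Cn^{\eta-\gamma/2}\rho^2,$$

which gives (W2). The bound on $U$ with $\gamma=1/2$ was noted in step 4. If $G$ takes finitely many values, then $|H|\le C|\Delta|^2$, and (P8) gives $\gamma=1$. Condition (P9) of ZG implies $\overline{|\Delta|^2}\le C|t|^{2\zeta_1}$, and the Cauchy–Schwarz inequality gives $\gamma=\zeta_1$. ∎
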